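# A Tight Cube-Root Bound for the Ex-Ante Core of Smoothed Two-Sided Markets with Monotone Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gollapudi, Kollias, and Shameli gave an efficient, truthful mechanism for two-sided cost sharing that is ex-ante in the $\alpha$-core. Their $\alpha$ is an integrality gap, which can be of order $\sqrt n$ with $n$ buyers. We determine how far this factor can be improved when values are noisy. Suppose that types are independent, costs are monotone, and each buyer's values are multiplied by an independent factor $e^{\sigma g}$, with $g$ standard normal and $0<\sigma\le1$. Then the best worst-case factor is
$$\Theta\Big(\min\Big\{\sqrt n,\ \big(n/(\sigma^2\log n)\big)^{1/3}\Big\}\Big).$$
The lower bound holds for every ex-ante weakly budget-balanced mechanism. The upper bound is attained by an efficient dominant-strategy mechanism that is ex-ante individually rational and ex-ante budget-balanced, with no guarantee on running time. In contrast, there are such markets, with superpolynomially many sellers, where the original mechanism still loses $n^{1/2-o(1)}$. The exponent $1/3$ is also tight when each buyer is instead absent with constant probability, provided there are polynomially many uncapacitated sellers with monotone submodular costs.

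## 1 Introduction

A shuttle operator and a group of regular passengers can leave a platform and make their own standing arrangement. They would decide before knowing how urgently each passenger will need a ride on a given day. To keep them, the platform must offer an expected utility comparable to what they expect to produce alone.

Gollapudi, Kollias, and Shameli [11] formalize this as the *ex-ante $\alpha$-core*: no coalition can produce, in expectation, more than $\alpha$ times its members' expected utilities. Their efficient mechanism computes approximate core shares for each realization of the types, averages them, and implements the averages with Groves payments. The resulting $\alpha$ is the integrality gap of a configuration linear program, which is $\Theta(\sqrt n)$ in the worst case.

If the priors are point masses, nothing better is possible. But the ex-ante core is meant for markets where values fluctuate. There a coalition must choose its members before seeing their values, while the platform chooses its assignment afterwards. Shares computed one realization at a time make no use of this advantage. We ask how much it is worth when an adversary designs the market and the buyers' values are then perturbed independently.

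### 1.1 Results and Techniques

| Priors | Sellers | Worst-case ex-ante core factor |
|---|---|---|
| Arbitrary (known) | General costs | $\Theta(\sqrt n)$ |
| $\sigma$-smoothed | Monotone costs, any capacities | $\Theta(\min\{\sqrt n,(n/(\sigma^2\log n))^{1/3}\})$ |
| $\sigma$-smoothed | Fixed costs, any number of sellers | $n^{1/2-o(1)}$ for the mechanism of [11] |
| No-shows at a constant rate | Monotone submodular, uncapacitated, polynomially many | $\Omega((n/\log n)^{1/3})$ and $O(n^{1/3}\log^{2/3}n)$ |
| No-shows at rate $1/2$ | Fixed costs, any number of sellers | $\Omega(\sqrt{n/\log n})$; $\Omega(C/\log C)$ with capacity $C$ |

*Table 1. Bounds for markets with independent types. Except in the third row, they refer to the best mechanism.*

Our main result is the second row, which is tight up to an absolute constant for all $n\ge2$ and $\sigma\in(0,1]$.

For the lower bound (Section 3), every two sellers compete for a block of buyers. The blocks are just large enough that noise does not upset any seller's margin.

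The upper bound (Section 4) rests on a change of measure. Discounting the values of $k$ buyers by a fraction of about $\sigma/\sqrt k$ moves their joint distribution by only one standard deviation. So a coalition that is often profitable is also fairly often profitable with that much value to spare, and can afford to lose some buyers to other coalitions. Small coalitions can therefore be combined at a loss of about $\sqrt k/\sigma$, while large ones have total fractional weight at most $n/k$. These two losses balance at $(n/\sigma^2)^{1/3}$. To get the logarithm right, we discount by order $\sqrt{\log n}$ standard deviations and control the correlations between the resulting rare events with an entropy inequality.

Section 5 shows that the improvement is specific to the ex-ante core: the realized markets can remain almost as unstable as without noise. Section 6 treats discrete priors in which buyers are sometimes absent.

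Our upper bounds concern existence. Like Mechanism 1 of [11], our mechanism has no running-time guarantee, and we do not improve the polynomial-time mechanisms of that paper.

### 1.2 Related Work

The best core factor of a game is also called its relative cost of stability. Bachrach et al. [1] showed that it is $\Theta(\sqrt n)$ in the worst case for superadditive games. Ex-ante cores with incentive constraints were studied by Forges, Mertens, and Vohra [10]. Recent work on gains from trade, such as [6], addresses the separate question of interim individual rationality.

The closest work on randomness and stability concerns independent agent failures. Bachrach et al. [3] showed that failures can make an empty core nonempty. Bachrach, Kash, and Shah [2] showed that failures preserve approximate total balancedness, and Bachrach and Shah [4] observed in simulations that they increase stability. These results do not give a worst-case factor of smaller order than the deterministic one, and we know of no earlier result that does so for the markets studied here.

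Our model follows smoothed analysis [16], which has been applied to auctions in [14]. The idea that perturbations create slack in optimal solutions appears in Beier and Vöcking [5]. Guarantees for facility location in terms of profit margins appear in Feige et al. [8]. The lower bound adapts the standard set-packing example whose elements are the edges of a complete graph. Section 6 uses randomly thinned bundles, as in [7], and Topkis's monotonicity argument [17]. Our payment rule is that of [11,12]; only the shares change.

## 2 Preliminaries

There is a set $N$ of $n\ge2$ buyers and a set $M$ of $m$ sellers. Buyer $i$ is served by at most one seller and has value $v_{ij}\ge0$ for seller $j$. Seller $j$ incurs cost $c_j(T)$ for serving $T\subseteq N$, with $c_j(\emptyset)=0$, and may have a capacity. Types are independent across agents.

We assume throughout that costs are *monotone*: $c_j(T)\le c_j(T')$ for $T\subseteq T'$. A seller has a *fixed cost* if all nonempty sets cost the same.

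For a coalition $S\subseteq N\cup M$, let $k_S=|S\cap N|$ and let $t_S$ be its members' types. Let $W_S$ be the largest gains from trade (values minus costs) of an assignment within $S$. Put $W=W_{N\cup M}$ and $\mathrm{OPT}=\mathbb E W$, and assume $\mathrm{OPT}>0$. For a vector $y$, write $y(S)=\sum_{a\in S}y_a$.

**Mechanism properties.** A mechanism is *efficient* if it maximizes gains from trade, and *DSIC* if truthful reporting is a dominant strategy. It is *ex-ante IR* if all expected utilities are nonnegative. It is *ex-ante weakly BB* if expected prices cover expected wages, and *ex-ante BB* if they are equal.

**Ex-ante core.** A mechanism is *ex-ante in the $\alpha$-core* if its expected utilities $u$ sum to its expected gains from trade and $\alpha\,u(S)\ge\mathbb E W_S$ for all $S$. Define
$$\alpha^*=\frac1{\mathrm{OPT}}\min\{y(N\cup M):\ y\ge0,\ \ y(S)\ge \mathbb EW_S\text{ for all }S\}.\tag{1}$$

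**Packings.** A *packing* assigns weights $\lambda_S\ge0$ to the coalitions with $k_S\ge1$, so that $\sum_{S\ni a}\lambda_S\le1$ for every agent $a$. Thus $\sum_S\lambda_S\le\sum_S\lambda_Sk_S\le n$. By linear programming duality,
$$\alpha^*\cdot\mathrm{OPT}=\max_\lambda\sum_S\lambda_S\,\mathbb EW_S.\tag{2}$$

**Configuration LP.** For fixed types, this program maximizes
$$\sum_{j,T}x_{jT}\Big(\sum_{i\in T}v_{ij}-c_j(T)\Big)$$
over nonnegative weights on feasible pairs $(j,T)$, with total weight at most one on each agent. Let $W^*$ be its value. Mechanism 1 of [11] gives each agent the expectation of her optimal dual variable multiplied by $W/W^*$.

**Smoothed markets.** Start from any market with finitely supported priors. Multiply all values of buyer $i$ by $X_i=e^{\sigma g_i}$, where $0<\sigma\le1$ and the $g_i$ are standard normal, independent of each other and of the original types. We call the result *$\sigma$-smoothed* and regard $g_i$ as part of $i$'s type. Put
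$$A=\Big(\frac n{\sigma^2\ln n}\Big)^{1/3},\qquad F(n,\sigma)=\min\{\sqrt n,A\}.$$

The priors in [11] are discrete, with values in $[0,1]$. For a given smoothed market, clipping and rounding the $g_i$ can be made to change every $\mathbb EW_S$, and hence $\alpha^*$, by arbitrarily little. Rescaling does not change $\alpha^*$. So our bounds on $\alpha^*$ also hold for sufficiently fine discretizations in that model.

**Proposition 1.** *In every market:*

*(a) If an ex-ante weakly BB mechanism satisfies $\alpha\,u(S)\ge\mathbb EW_S$ for all $S$, where $\alpha>0$, then $\alpha\ge\alpha^*$.*

*(b) $\alpha^*\le2\sqrt n+1$.*

Both parts are standard, and the appendix includes their proofs. All asymptotic constants below are absolute.

## 3 Lower Bound

By Proposition 1(a), the next theorem limits every ex-ante weakly BB mechanism, whatever its incentive properties or running time.

**Theorem 1.** *For all sufficiently large $n$ and all $\sigma\in(0,1]$, there is a $\sigma$-smoothed market with $n$ buyers and at most $\sqrt n$ sellers, all with known fixed costs, in which $\alpha^*=\Omega(F(n,\sigma))$.*

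*Proof.* Let
$$q=\lfloor F(n,\sigma)/10\rfloor,\qquad b=\lfloor n/q^2\rfloor,\qquad k=b(q-1).$$
Then $q\ge n^{1/4}$, $b\ge n/(2q^2)$, and
$$\frac{\sigma^2q}{b}\le\frac{2\sigma^2q^3}{n}\le\frac1{500\ln n}.\tag{3}$$

Let $\tilde X_i$ be $X_i$ with $g_i$ clipped to $[-3\sqrt{\ln n},3\sqrt{\ln n}]$, and let $\mu=\mathbb E\tilde X_i\ge1$. Some $g_i$ is clipped with probability at most $2n^{-7/2}$. We have $|\tilde X_i-\mu|\le R$ for some $R=\sigma n^{o(1)}$, and
$$\operatorname{Var}\tilde X_i\le\mathbb E(X_i-1)^2=e^{2\sigma^2}-2e^{\sigma^2/2}+1\le6\sigma^2.$$

*The market.* There are $q$ sellers, each with fixed cost $k\mu-b$. For each pair of sellers there is a block of $b$ buyers. Before smoothing, these buyers value the two sellers at $1$ and all others at $0$. Leftover buyers have zero values. Let $L_j$ be the set of $k$ buyers interested in seller $j$.

*Concentration.* Let $\mathcal G$ be the event that $\big|X(T)-\mu|T|\big|\le b/2$ whenever $T$ is a block or one of the sets $L_j$. By Bernstein's inequality, the clipped variables violate this for a given $T$ with probability at most
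$$2\exp\Big(-\Big[\frac{48\sigma^2q}{b}+\frac{4R}{3b}\Big]^{-1}\Big).\tag{4}$$
By (3), $b\ge\sqrt b\ge\sigma\sqrt q$, so $R/b=o(1/\ln n)$. Hence (4) is at most $2n^{-8}$. There are at most $n$ sets $T$, so $\Pr[\mathcal G]\ge1-n^{-3}$.

*The whole market.* On $\mathcal G$, each seller gains between $b/2$ and $3b/2$ by serving $L_j$, and each block has value at least $b/2$. An assignment that uses $r$ sellers collects the value of each shared block only once. It therefore gains at most
$$\frac{3b}2r-\frac b2\binom r2\le3b.$$
Since $W\le\sum_iX_i$ and $\mathbb EX_i^2\le e^2$, Cauchy–Schwarz bounds the contribution of the complement of $\mathcal G$ by $en\cdot n^{-3/2}\le b$. Thus $\mathrm{OPT}\le4b$.

*The coalitions.* Give weight $1/2$ to each coalition $\{j\}\cup L_j$. This is a packing, and each of these coalitions has expected gains at least $b/4$. By (2), $\alpha^*\ge q/32$. ∎

## 4 Optimal Mechanism

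We keep the allocation and payment rules of [11] and replace the pre-processing step.

**Mechanism A.**

- *Allocation rule:* Choose an assignment that maximizes reported gains from trade.
- *Pre-processing:* Take an optimal solution $y^*$ of (1) and put $y=y^*/\alpha^*$.
- *Prices and wages:* Let $V_{-a}$ be the reported values minus the reported costs of all agents other than $a$ in the chosen assignment. Agent $a$ pays $\sum_{a'\ne a}y_{a'}-V_{-a}$. A seller's wage is the negative of this payment.

**Theorem 2.** *Mechanism A is efficient, DSIC, ex-ante IR, ex-ante BB, and ex-ante in the $\alpha^*$-core. In every $\sigma$-smoothed market with monotone costs, with any number of sellers and any capacities,*
$$\alpha^*=O(F(n,\sigma)).$$

*Proof.* Up to a constant, an agent's utility is the gains from trade evaluated at her true type and the others' reports. So the mechanism is DSIC and efficient. Since $y(N\cup M)=\mathrm{OPT}$, agent $a$ has expected utility
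$$\mathrm{OPT}-\sum_{a'\ne a}y_{a'}=y_a\ge0.$$
These utilities sum to $\mathrm{OPT}$, which gives budget balance. The core property follows from (1).

To bound $\alpha^*$, fix a packing $\lambda$ and define
$$\Phi(\tau)=\sum_S\lambda_S\Pr[W_S>\tau],\qquad\text{so that}\qquad\sum_S\lambda_S\mathbb EW_S=\int_0^\infty\Phi(\tau)\,d\tau.$$
By Proposition 1(b), we may assume that $n$ is large, and it suffices to bound this integral by $O(A)\cdot\mathrm{OPT}$.

Lemma 1(a) below bounds the integral over $\tau\ge2\,\mathrm{OPT}$ by $2\,\mathrm{OPT}$. For $0<\tau<2\,\mathrm{OPT}$ we have
$$\Phi(\tau)\le A\,(2400\,\mathrm{OPT}/\tau)^{4/5}.$$
This is immediate if $\Phi(\tau)<A$, and is Lemma 3 otherwise. Integrating over $(0,2\,\mathrm{OPT})$ gives $O(A)\cdot\mathrm{OPT}$. ∎

### 4.1 Entropy and Change of Measure

We use the relative-entropy form of Shearer's inequality (see [13]). If $P$ is the product distribution of the types, $Q$ is any other distribution, and $\lambda$ is a packing, then their marginals satisfy
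$$\sum_S\lambda_S\,D(Q_S\|P_S)\le D(Q\|P).\tag{5}$$
To see this, order the agents and put $d_a=\mathbb E_Q\,D(Q(t_a\mid t_{<a})\|P_a)\ge0$. The chain rule gives $D(Q\|P)=\sum_ad_a$. The chain rule and convexity give $D(Q_S\|P_S)\le\sum_{a\in S}d_a$.

**Lemma 1.** *For independent types and any packing $\lambda$:*

*(a) $\int_{2\mathrm{OPT}}^\infty\Phi(\tau)\,d\tau\le2\,\mathrm{OPT}$.*

*(b) For every event $\mathcal E$ of positive probability determined by the types,*
$$\sum_S\lambda_S\Pr\Big[\Pr[\mathcal E\mid t_S]>e^2\Pr[\mathcal E]\ \Big|\ \mathcal E\Big]\le\ln\frac1{\Pr[\mathcal E]}.$$

*Proof.* If $Q$ is $P$ conditioned on an event $\mathcal E$, then $D(Q\|P)=\ln(1/\Pr[\mathcal E])$.

(a) Let $\tau\ge2\,\mathrm{OPT}$, so that $\Pr[W>\tau]\le1/2$. Condition on $W\le\tau$. Since $W_S\le W$, the marginal $Q_S$ is supported on $\{W_S\le\tau\}$. Hence
$$D(Q_S\|P_S)\ge-\ln\Pr[W_S\le\tau]\ge\Pr[W_S>\tau].$$
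By (5), $\Phi(\tau)\le-\ln\Pr[W\le\tau]\le2\Pr[W>\tau]$. Now integrate. (This step also follows from Finner's inequality [9].)

(b) Condition on $\mathcal E$. The density of $Q_S$ with respect to $P_S$ is $f=\Pr[\mathcal E\mid t_S]/\Pr[\mathcal E]$. The function $f\ln f-f+1$ is nonnegative, and is at least $f$ when $f>e^2$. So
$$D(Q_S\|P_S)=\mathbb E_P[f\ln f-f+1]\ge Q[f>e^2].$$
Apply (5). ∎

Let $W_S^\delta$ be the optimal gains of $S$ when all values are multiplied by $e^{-\delta}$ and costs are unchanged.

**Lemma 2.** *In a $\sigma$-smoothed market, let $k_S\ge1$, $\delta>0$, $\pi=\Pr[W_S>\tau]>0$, and $s=\delta\sqrt{k_S}/\sigma$. Then*
$$\Pr[W_S^\delta>\tau]\ge\pi\exp\big(-s\sqrt{2\ln(1/\pi)}-s^2/2\big).$$

*Proof.* Let $\mathcal B=\{W_S>\tau\}$ and $Z=k_S^{-1/2}\sum_{i\in S\cap N}g_i$. Discounting replaces each $g_i$ by $g_i-\delta/\sigma$. By the Gaussian density formula and Jensen's inequality,
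$$\Pr[W_S^\delta>\tau]=\mathbb E\big[\mathbf 1_{\mathcal B}\,e^{-sZ-s^2/2}\big]\ge\pi\, e^{-s\mathbb E[Z\mid\mathcal B]-s^2/2}.$$
For every $\theta>0$, we have $e^{\theta\mathbb E[Z\mid\mathcal B]}\le\mathbb E[e^{\theta Z}\mid\mathcal B]\le e^{\theta^2/2}/\pi$. Optimizing $\theta$ gives $\mathbb E[Z\mid\mathcal B]\le\sqrt{2\ln(1/\pi)}$. ∎

### 4.2 Rounding a Packing of Coalitions

**Lemma 3.** *Consider a $\sigma$-smoothed market with monotone costs and sufficiently large $n$. If $\tau>0$ and $\Phi(\tau)\ge A$, then*
$$\mathrm{OPT}\ge\frac\tau{2400}\Big(\frac{\Phi(\tau)}A\Big)^{5/4}.$$

*Proof.* Write $\Phi=\Phi(\tau)$ and $\pi_S=\Pr[W_S>\tau]$. Set
$$\delta=\frac{(\Phi/A)^{5/4}}{5\Phi},\qquad\beta=\frac\delta{120}.$$
Since $\Phi\le n$ and $A\ge(n/\ln n)^{1/3}$, we have $\delta\le n^{-1/6}(\ln n)^{5/12}\le n^{-1/7}$.

*Step 1: coalitions with value to spare.* Let $\mathcal K$ consist of the coalitions with $1\le k_S\le2n\pi_S/\Phi$. The other coalitions contribute at most $\frac\Phi{2n}\sum_S\lambda_Sk_S\le\Phi/2$ to $\Phi$. Hence
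$$\sum_{S\in\mathcal K}\lambda_S\pi_S\ge\Phi/2.$$

For $S\in\mathcal K$, let $\mathcal E_S=\{W_S^\delta>\tau\}$. The parameter $s$ of Lemma 2 satisfies $s^2\le\pi_Ss_0^2$, where
$$s_0^2=\frac{2n\delta^2}{\sigma^2\Phi}=\frac2{25}\Big(\frac A\Phi\Big)^{1/2}\ln n\le\frac2{25}\ln n.$$
Since $2\pi_S\ln(1/\pi_S)\le1$, that lemma gives
$$\Pr[\mathcal E_S]\ge\pi_Se^{-s_0-s_0^2/2}\ge n^{-1/10}\pi_S\ge n^{-2}.\tag{6}$$
The last inequality uses $\pi_S\ge\Phi/(2n)\ge1/(2n)$.

*Step 2: sampling.* For each $S\in\mathcal K$, toss an independent coin with success probability
$$\rho_S=\frac{\beta\lambda_S\pi_S}{\Pr[\mathcal E_S]}\le n^{-1/30}\lambda_S.$$
Call $S$ *active* if its coin succeeds and $\mathcal E_S$ occurs. The expected number of active coalitions is
$$\nu=\beta\sum_{S\in\mathcal K}\lambda_S\pi_S\ge\beta\Phi/2.$$

*Step 3: removing correlated coalitions.* For distinct $S,S'\in\mathcal K$, say that $S$ *predicts* $S'$ if
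$$\Pr[\mathcal E_{S'}\mid t_S]>e^2\Pr[\mathcal E_{S'}].$$
This depends only on $t_S$. Discard every active coalition that predicts an active coalition. By Lemma 1(b) and (6), the expected number discarded is at most
$$\sum_{S'}\rho_{S'}\Pr[\mathcal E_{S'}]\sum_{S\ne S'}\rho_S\Pr[S\text{ predicts }S'\mid\mathcal E_{S'}]\le\nu\cdot n^{-1/30}\cdot2\ln n\le\frac\nu4.$$
Discarded coalitions still count as active below.

*Step 4: the remaining conflicts.* When $\mathcal E_S$ occurs, fix an assignment within $S$ that attains $W_S^\delta$, as a function of $t_S$. Its undiscounted value $G_S$ and its cost $K_S$ satisfy
$$e^{-\delta}G_S-K_S>\tau.$$
Call a buyer served in this assignment *lost* if she or her seller belongs to an active $S'\ne S$ that $S$ does not predict.

Condition on $t_S$ and on $S$ being active. A given agent $a$ belongs to such an $S'$ with probability at most
$$\sum_{S'\ni a}\rho_{S'}\,e^2\Pr[\mathcal E_{S'}]=e^2\beta\sum_{S'\ni a}\lambda_{S'}\pi_{S'}\le e^2\beta.$$
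So the lost buyers have expected total value at most $2e^2\beta G_S$. Discard $S$ if their value exceeds $\delta G_S/2$. By Markov's inequality, this has conditional probability at most $4e^2\beta/\delta<1/4$.

*Step 5: the assignment.* In expectation, at least $\nu/2$ active coalitions survive both tests. Let each survivor carry out its assignment without its lost buyers.

A survivor predicts no active coalition. Hence every buyer it keeps, and that buyer's seller, belongs to no other active coalition. The assignments can therefore be carried out together. Dropping buyers respects capacities and does not increase costs, so each survivor gains at least
$$(1-\delta/2)G_S-K_S\ge e^{-\delta}G_S-K_S>\tau.$$
Thus $\mathrm{OPT}\ge\tau\nu/2\ge\tau\beta\Phi/4=\tau(\Phi/A)^{5/4}/2400$. ∎

## 5 Limits of Pointwise Averaging

Theorem 2 cannot be obtained by showing that smoothing shrinks the integrality gap, or by a better analysis of the original mechanism.

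**Theorem 3.** *For all sufficiently large $n$ and all $\sigma\in(0,1]$, there is a $\sigma$-smoothed market with $n+1$ buyers and superpolynomially many fixed-cost sellers with the following properties. For some $\alpha_0=\Omega(\sqrt n\,e^{-9\sqrt{\ln n}})$:*

*(a) With probability at least $1-1/n$, the realized market has an empty $\alpha$-core for every $\alpha<\alpha_0$.*

*(b) Mechanism 1 of [11] is not ex-ante in the $\alpha$-core for any $\alpha<\alpha_0$, whichever optimal dual solutions it uses.*

*Proof.* Put
$$B=e^{3\sqrt{\ln n}},\qquad h=B^3,\qquad p=h/\sqrt n,\qquad\ell=h\ln n.$$
We first construct a market on $n$ buyers. Each seller $j$ receives an independent random set $L_j$, containing each buyer independently with probability $p$. Before smoothing, the buyers in $L_j$ value $j$ at $1/B$ and the others value $j$ at $0$.

Let $x_i=\tilde X_i/B\in[B^{-2},1]$, with the clipping of Section 3. Define
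$$p_i=\frac{pe^{x_i}}{1-p+pe^{x_i}}\in[p,ep],\qquad\Lambda=\sum_i\ln(1-p+pe^{x_i}),\qquad\mu=\sum_ip_ix_i.$$
Let $\bar\Lambda$ and $\bar\mu$ be the expectations of $\Lambda$ and $\mu$. Both are sums of $n$ independent terms in $[0,3p]$. By Hoeffding's inequality, with probability at least $1-n^{-3}$ no clipping occurs and
$$|\Lambda-\bar\Lambda|\le\ell,\qquad|\mu-\bar\mu|\le\ell.\tag{7}$$

Use $m=\lceil e^{\bar\mu-\bar\Lambda+4\ell}\rceil$ sellers, each with fixed cost $f=\bar\mu-2\ell>0$.

Fix a realization without clipping that satisfies (7). Until further notice, probabilities refer to the random sets. For one set $L$, write $Y=x(L)$. Let $P$ be the law of $L$, and let $\tilde P$ include each $i$ independently with probability $p_i$. Then
$$dP=e^{\Lambda-Y}d\tilde P.\tag{8}$$
For every $x$ we have $\mu-\Lambda=D(\tilde P\|P)\ge0$, so $m\le2e^{\bar\mu-\bar\Lambda+4\ell}$.

*The integral optimum is small.* By (7) and (8), the probability that some seller has $Y\ge\bar\mu+6\ell$ is at most $me^{\Lambda-\bar\mu-6\ell}\le2e^{-\ell}$. Outside this event, every seller has $Y-f\le8\ell$.

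Call a seller *profitable* if $Y>f$. Two independent sets drawn from $\tilde P$ have expected intersection at least $np^2=h^2$. By (8) and a Chernoff bound, the probability that some two profitable sellers share fewer than $h^2/2$ buyers is at most
$$m^2e^{2(\Lambda-f)}e^{-h^2/8}\le4e^{14\ell-h^2/8}.$$
Outside this event, any two share value at least $h^2/(2B^2)\ge8\ell$. An optimal assignment needs only profitable sellers, and after the first, none adds more value than its cost. So $W\le8\ell$ with probability $1-o(n^{-3})$.

*The fractional optimum is large.* Under $\tilde P$, the sum $Y$ has mean $\mu$ and variance $s^2\in[\sqrt n/(2B),\,n]$. Its centered summands are independent and bounded by $1$. By the Berry–Esseen theorem [15], its distribution function is within $1/s$ of that of the normal law with the same mean and variance. Therefore
$$\tilde P[\mu\le Y\le\mu+10]\ge1/s,\qquad\tilde P[\mu-1\le Y\le\mu+10]\le7/s.$$

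Call a seller *good* if $\mu\le Y\le\mu+10$, and let $\gamma$ be the probability of this under $P$. By (8), $\gamma\ge e^{\Lambda-\mu-10}/s$, so $m\gamma\ge e^\ell$. Removing buyer $i$ from a set lowers $Y$ by at most $1$. Thus, with $\kappa=14e^{11}$,
$$P[\text{good and }i\in L]\le\frac p{1-p}\,P[\mu-1\le Y\le\mu+10]\le2p\cdot\frac{7e^{\Lambda-\mu+1}}s\le\kappa p\gamma.$$

By Chernoff bounds, with probability $1-o(n^{-3})$ there are at least $m\gamma/2$ good sellers, and each buyer lies in at most $2\kappa pm\gamma$ of their sets. Give each good pair $(j,L_j)$ weight $1/(2\kappa pm\gamma)\le1$. Each such pair gains at least $\mu-f\ge\ell$, so $W^*\ge\ell/(4\kappa p)$.

*Fixing the market.* By averaging, we can fix the sets $L_j$ so that, with probability at least $1-n^{-2}$ over the noise,
$$W\le8\ell\qquad\text{and}\qquad W^*\ge\ell/(4\kappa p).\tag{9}$$
Add one buyer and one zero-cost seller. The new buyer has value $X_0$ for the new seller, and all other values involving either of them are zero. The integral and fractional optima become $W+X_0$ and $W^*+X_0$.

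Multiplying a vector in the realized $\alpha$-core by $\alpha$ gives a feasible dual solution. Hence $\alpha\ge(W^*+X_0)/(W+X_0)$. This ratio is $\Omega(1/p)$ when (9) holds and $X_0\le B$, which proves (a).

Every feasible dual solution gives at least $W^*$ to the old agents and at least $X_0$ to the new pair. An optimal one therefore gives the pair exactly $X_0$. By (9) and the independence of $X_0$, the pair's expected utility under the mechanism of [11] is
$$\mathbb E\Big[X_0\,\frac{W+X_0}{W^*+X_0}\Big]\le O(p)\,\mathbb E[X_0+X_0^2]+n^{-2}\,\mathbb EX_0=O(p).$$
Alone, the pair produces $\mathbb EX_0\ge1$. This proves (b). ∎

## 6 Markets with No-Shows

We now consider finitely supported priors, without smoothing. A market has *no-show rate* $\eta\in(0,1/2]$ if each buyer has the all-zero value vector with probability at least $\eta$. A cost function is *submodular* if $c(T)+c(T')\ge c(T\cup T')+c(T\cap T')$ for all $T,T'$.

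**Theorem 4.** *In every market with no-show rate $\eta$ and $m$ uncapacitated sellers with monotone submodular costs,*
$$\alpha^*\le40\Big(\frac{n\lceil\log_2(4m)\rceil^2}\eta\Big)^{1/3}+4.$$
*For large $n$ and $\sqrt{(\ln n)/n}\le\eta\le1/2$, some such market with $m\le\sqrt n$ has $\alpha^*=\Omega\big((n/(\eta\ln n))^{1/3}\big)$.*

*Proof.* For the lower bound, repeat the proof of Theorem 1 with $\sigma^2=\eta$. Let $X_i$ be $0$ with probability $\eta$ and $1/(1-\eta)$ otherwise, with no clipping. Now $\mu=1$, $R=1$, and the variance is at most $2\eta$. The assumption on $\eta$ gives $b\ge50\ln n$, so (4) is again at most $2n^{-8}$. The rest is unchanged, and fixed costs are submodular.

For the upper bound, put $d=\lceil\log_2(4m)\rceil$ and $\delta=(\eta/(nd^2))^{1/3}$. To *thin* a set $T$, delete each member independently with probability $\delta$, and call the result $T_\delta$. Let $W'_S$ be the gains of $S$ after its buyers have been thinned $d$ times. Fix a packing $\lambda$ and write
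$$\Psi=\sum_S\lambda_S\mathbb EW_S,\qquad\Psi'=\sum_S\lambda_S\mathbb EW'_S.$$

*Step 1: thinning changes the prior little.* With monotone costs, deleting a buyer is equivalent to setting her values to zero. The $d$ rounds do this with some probability $\rho\le d\delta$.

Consider the squared Hellinger distance $\sum_t(\sqrt{P(t)}-\sqrt{P'(t)})^2$ between a buyer's original and new priors. It is at most the $\chi^2$-divergence of $P'$ from $P$, which is at most $\rho^2/\eta$. It is also subadditive over products and does not increase under mappings. Hence
$$\Big(\sqrt{\Pr[W_S>\tau]}-\sqrt{\Pr[W'_S>\tau]}\Big)^2\le k_S\rho^2/\eta,$$
and so $\Pr[W_S>\tau]\le2\Pr[W'_S>\tau]+2k_S\rho^2/\eta$. Sum with weights $\lambda_S$, integrate up to $2\,\mathrm{OPT}$, and use Lemma 1(a) for larger $\tau$. This gives
$$\Psi\le2\Psi'+(4nd^2\delta^2/\eta+2)\,\mathrm{OPT}.\tag{10}$$

*Step 2: prices for stable sets.* Fix the types and let
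$$V_j(T)=\max_{T'\subseteq T}\Big(\sum_{i\in T'}v_{ij}-c_j(T')\Big).$$
This function is nonnegative and monotone. It is supermodular, as one sees by taking the union and intersection of maximizers. Call $(j,T)$ *stable* if $\mathbb EV_j(T_\delta)\ge V_j(T)/2$.

Let $x$ solve the configuration LP restricted to stable pairs, with coefficients $V_j(T)$. Each seller $j$ independently picks $T$ with probability $\delta x_{jT}/2$ and requests $U=T_\delta$. Buyers requested more than once are dropped, and each seller serves the best subset of what remains.

Given $U$, each of its members is dropped with probability at most $\delta/2$. By supermodularity, dropping a set $D$ loses at most $\sum_{i\in D}(V_j(U)-V_j(U-i))$. Moreover,
$$\mathbb E\sum_{i\in U}\big(V_j(U)-V_j(U-i)\big)=\frac{1-\delta}\delta\,\mathbb E\sum_{i\in T\setminus U}\big(V_j(U+i)-V_j(U)\big)\le\frac{V_j(T)-\mathbb EV_j(U)}\delta,$$
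where the inequality again uses supermodularity. So a seller who picks $T$ gains in expectation at least
$$\mathbb EV_j(U)-\tfrac12\big(V_j(T)-\mathbb EV_j(U)\big)\ge V_j(T)/4.$$
The restricted LP therefore has value at most $8W/\delta$. By duality, there is a vector $z\ge0$ with $z(N\cup M)\le8W/\delta$ and $z(T)+z_j\ge V_j(T)$ for all stable pairs.

*Step 3: unstable sets decay.* Fix $j$. For $H\subseteq N$, let $T(H)$ be a maximizer of the supermodular function $\varphi(T)=V_j(T)-z(T)$ over $T\subseteq H$, of largest cardinality. If $H'\subseteq H$, then
$$\varphi\big(T(H)\cup T(H')\big)\ge\varphi(T(H))+\varphi(T(H'))-\varphi\big(T(H)\cap T(H')\big)\ge\varphi(T(H)).$$
Hence $T(H')\subseteq T(H)$.

Let $G_j(H)=V_j(T(H))$ if $\varphi(T(H))>z_j$, and let $G_j(H)=0$ otherwise. Then
$$V_j(T)\le z(T)+z_j+G_j(H)\qquad\text{for all }T\subseteq H.\tag{11}$$
If $G_j(H)=0$, then $G_j$ vanishes on all subsets of $H$. Otherwise $(j,T(H))$ is not stable, and
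$$\mathbb EG_j(H_\delta)\le\mathbb EV_j\big(T(H)\cap H_\delta\big)\le G_j(H)/2.$$

For $j\in S$ we have $G_j(S\cap N)\le W_S$. Apply (11) to the buyers of $S$ who remain after $d$ rounds. Taking expectations over the thinning gives
$$\mathbb E[W'_S\mid\text{types}]\le z(S)+m2^{-d}W_S\le z(S)+W_S/4.$$
Sum with weights $\lambda_S$ and average over the types to get $\Psi'\le8\,\mathrm{OPT}/\delta+\Psi/4$. Together with (10),
$$\Psi\le(32/\delta+8nd^2\delta^2/\eta+4)\,\mathrm{OPT}=(40/\delta+4)\,\mathrm{OPT}.\qquad∎$$

Unlike in Theorem 2, some dependence on the number of sellers is necessary here. The same example shows that no-shows improve the factor $C+1$ of [11], for sellers of capacity $C$, by at most a logarithmic factor in the worst case. The proof is in the appendix.

**Proposition 2.** *For every integer $q\ge2$, there is a market with no-show rate $1/2$, $n=\Theta(q^2\log q)$ buyers, and $2^{O(q\log q)}$ fixed-cost sellers in which $\alpha^*\ge3q/16$. This holds both without capacities and with a common capacity $C=\Theta(q\log q)$.*

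## A Deferred Proofs

### A.1 Proof of Proposition 1

(a) The constraints for singletons give $u\ge0$, and weak budget balance gives $u(N\cup M)\le\mathrm{OPT}$. The vector $\alpha u$ is feasible in (1), so $\alpha\ge\alpha^*$.

(b) Fix the types and a packing $\lambda$. Weighting the optimal assignment of each $S$ by $\lambda_S$ gives a feasible solution of the configuration LP. Hence $\sum_S\lambda_SW_S\le W^*$.

In any feasible LP solution, the pairs $(j,T)$ with $|T|>\sqrt n$ have total weight at most $\sqrt n$, and each gains at most $W$. Among the other pairs with positive gains, choose disjoint ones greedily, in decreasing order of gains. Each chosen pair eliminates pairs of total weight at most $\sqrt n+1$, itself included, and none of these has larger gains. Therefore $W^*\le(2\sqrt n+1)W$. Take expectations and apply (2). ∎

### A.2 Proof of Proposition 2

Let $b=5\lceil40\ln q\rceil$ and $C=2b(q-1)/5$. Create a block of $b$ buyers for each pair of indices in $\{1,\dots,q\}$. Each buyer is present independently with probability $1/2$.

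For each index $j$, consider all sets $T$ consisting of exactly $2b/5$ buyers from each of the $q-1$ blocks involving $j$. Create a seller $(j,T)$ with fixed cost $C-1$ for each such set. A buyer values this seller at $1$ if she is present and belongs to $T$, and at $0$ otherwise. The seller has positive gains only by serving all of $T$ with everyone in $T$ present, and then gains exactly $1$.

By Hoeffding's inequality, with probability at least $1-q^2e^{-b/50}\ge1-q^{-2}$, every block has between $2b/5$ and $3b/5$ present buyers. On this event $W\le1$, because any two sellers with positive gains would need $4b/5$ present buyers from a common block. In every realization, $W\le n/C=5q/4$. Thus $\mathrm{OPT}\le2$.

Let $S_j$ consist of all sellers with index $j$ and all blocks involving $j$. On the event above $W_{S_j}\ge1$, so $\mathbb EW_{S_j}\ge3/4$. Giving weight $1/2$ to each $S_j$ defines a packing, and (2) yields $\alpha^*\ge3q/16$. ∎
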